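# Universal rates of proper agnostic learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal learning asks how fast the error of a learner can decay on each fixed distribution. For agnostic binary classification, the answer is known for empirical risk minimization (ERM) and for unrestricted learners, and the two answers can be as far apart as arbitrarily slow and nearly exponential. Hanneke and Xu (2025) asked what happens for *proper* learners, which, like ERM, must output a member of the class.

We answer this question for every measurable concept class on a Polish space. Randomized proper learners have exactly five optimal agnostic rates: $e^{-n}$, $e^{-o(n)}$, $1/n$, $o(n^{-1/2})$, and at least arbitrarily slow. We characterize each case combinatorially. The rate $1/n$ occurs neither for ERM nor for unrestricted learners, and it is caused by a new structure that we call a *hollow sequence*. In every other case, proper learners match the optimal unrestricted rate.

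## 1 Introduction

PAC theory measures a learner against the worst distribution for each sample size. The universal framework of Bousquet et al. (2021) instead fixes the distribution and lets the sample size grow. This change has a large effect on which algorithms are optimal. In agnostic PAC learning, ERM attains the minimax rate, so the learner loses nothing by staying inside the concept class $\mathcal H$. In universal learning, ERM can be very far from optimal.

Hanneke and Xu (2025) showed that the agnostic universal rate of ERM is $e^{-n}$ for finite classes, $o(n^{-1/2})$ for infinite VC classes, and at least arbitrarily slow otherwise. Hanneke and Moran (2026) showed that unrestricted learners attain $e^{-o(n)}$ whenever $\mathcal H$ has no infinite Littlestone tree, and $o(n^{-1/2})$ whenever it has no infinite VCL tree. Both conditions allow infinite VC dimension. Their learners are built from strategies for infinite games, and their outputs need not belong to $\mathcal H$.

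The gap has two possible causes. Minimizing the training error may be a poor way to select a concept, or selecting a concept may itself be costly. To distinguish them one must solve the agnostic case of the first open problem of Hanneke and Xu (2025).

**Question 1.** *For a given class $\mathcal H$, what is the best agnostic universal rate of a learner whose outputs lie in $\mathcal H$?*

### 1.1 Notations and preliminaries

We make the measurability assumption of Bousquet et al. (2021) throughout. The spaces $\mathcal X$ and $\Theta$ are Polish, $\mathcal H=\{h_\theta:\theta\in\Theta\}$, and $(\theta,x)\mapsto h_\theta(x)\in\{0,1\}$ is Borel.

A *sample* is a finite sequence in $\mathcal X\times\{0,1\}$, and $S\cup T$ denotes concatenation. A function *labels* a sample if it agrees with all its labels. A sample is *realizable* if some concept labels it. An infinite sequence is realizable if all its finite prefixes are. We write $\hat{\mathrm{er}}_S$ for empirical error and $\mathrm{er}_P$ for error under $P$, and put
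$$\mathrm{er}^*=\inf_{h\in\mathcal H}\mathrm{er}_P(h),\qquad \Delta(f)=\mathrm{er}_P(f)-\mathrm{er}^*.$$

**Definition 1 (Proper learner).** A proper learner is a sequence of universally measurable maps that take $n$ examples and an independent uniform seed to a parameter in $\Theta$. If $\hat h_n$ is the concept returned on $n$ i.i.d. examples from $P$, its *excess risk* is $\mathcal E(n,P)=\mathbb E\,\Delta(\hat h_n)$.

**Definition 2 (Proper agnostic universal rates).** All learners here are proper, and $P$ ranges over all Borel distributions.

- $\mathcal H$ is *learnable at rate $R$* if some learner satisfies $\mathcal E(n,P)\le CR(cn)$ for every $P$ and $n$, with $C,c>0$ depending on $P$.
- It has *exact rate $R$* if, in addition, every learner has $\mathcal E(n,P)\ge CR(cn)$ infinitely often, for some $P$ and $C,c>0$.
- It has *exact rate $e^{-o(n)}$* if it is learnable at rate $e^{-\psi(n)}$ for every $\psi(n)=o(n)$, but not at rate $e^{-n}$.
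- It has *exact rate $o(n^{-1/2})$* if two conditions hold. Some learner has $\mathcal E(n,P)=o(n^{-1/2})$ for every $P$. For every $R(n)=o(n^{-1/2})$ and every learner, some $P$ gives $\mathcal E(n,P)\ge R(n)$ infinitely often.
- It requires *at least arbitrarily slow rates* if the last lower bound holds for every $R(n)\to0$.

Littlestone and VCL trees are recalled in Appendix A.

### 1.2 Related works

**Proper learning.** Bousquet et al. (2020) related the cost of properness in realizable PAC learning to Helly-type parameters, including the hollow star number that suggested our terminology. Hanneke, Livni and Moran (2021) studied randomized proper online learning. Without definability assumptions, the existence of proper learners in related models can be independent of ZFC (Ben-David et al., 2019, 2026). All our results are theorems of ZFC.

**Universal learning.** The realizable rates were found by Bousquet et al. (2021) for unrestricted learners and by Hanneke and Xu (2024) for ERM. The closest works are the two agnostic papers discussed above. Hanneke and Xu (2025) also noted that singletons admit a near-exponential proper rate, and their $o(n^{-1/2})$ bound for ERM is an ingredient of our proof.

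From Bousquet et al. (2021) we borrow the use of the Kunen–Martin theorem and the choice of a block length by voting. We try all labelings of a block, as do Hopkins et al. (2022) and Hanneke and Moran (2026). Apart from the $1/n$ bound, our lower bounds are due to Bousquet et al. (2021) and Hanneke and Moran (2026). We include short proofs that cover randomized learners.

**Ranks and pointwise limits.** One of our two ranks is the Cantor–Bendixson rank, familiar in model theory as a local rank (Shelah, 1990). The other replaces finiteness by finite VC dimension. We also use the theory of pointwise compact sets of functions (Rosenthal, 1977; Bourgain, Fremlin and Talagrand, 1978) and a coloring dichotomy of Lecomte (2009).

## 2 Main Results

One new structure is needed.

**Definition 3 (Hollow sequence).** An infinite realizable sequence, with prefixes $S_n$, is *hollow* if
$$\inf_{h\in\mathcal H}\ \liminf_{n\to\infty}\ \hat{\mathrm{er}}_{S_n}(h)>0 .$$

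Thus each prefix is fitted perfectly by some concept, while every concept errs on a fixed fraction of the whole sequence.

**Theorem 4 (Proper agnostic universal rates).** *For every class with $|\mathcal H|\ge2$:*

1. *$\mathcal H$ has exact rate $e^{-n}$ if and only if it is finite.*
2. *$\mathcal H$ has exact rate $e^{-o(n)}$ if and only if it is infinite and has neither an infinite Littlestone tree nor a hollow sequence.*
3. *$\mathcal H$ has exact rate $1/n$ if and only if it has a hollow sequence but no infinite Littlestone tree.*
4. *$\mathcal H$ has exact rate $o(n^{-1/2})$ if and only if it has an infinite Littlestone tree but no infinite VCL tree.*
5. *$\mathcal H$ requires at least arbitrarily slow rates if and only if it has an infinite VCL tree.*

*The rates in cases 1, 3 and 4 are attained by deterministic learners.*

The five conditions partition all classes and the five rates exclude one another, so only the "if" directions need proof.

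The table compares the three theories. The *block class* consists of the indicators of subsets of a single block, on a disjoint union of blocks of sizes $1,2,\ldots$. In the last row, concepts are extended by zero to the disjoint union of the two domains.

| Class | ERM | Proper | Unrestricted |
|---|---|---|---|
| Finite class | $e^{-n}$ | $e^{-n}$ | $e^{-n}$ |
| Singletons on $\mathbb N$ | $o(n^{-1/2})$ | $e^{-o(n)}$ | $e^{-o(n)}$ |
| Thresholds on $\mathbb N$ | $o(n^{-1/2})$ | $1/n$ | $e^{-o(n)}$ |
| Block class | arbitrarily slow | $e^{-o(n)}$ | $e^{-o(n)}$ |
| Block class and thresholds on $\mathbb R$ | arbitrarily slow | $o(n^{-1/2})$ | $o(n^{-1/2})$ |

**Example 1 (One missing concept).** For the thresholds $\mathbb 1\{x\ge t\}$, $t\in\mathbb N$, the sequence $(1,0),(2,0),\ldots$ is hollow. If the zero function is added to the class, every infinite realizable sequence is labelled by a single concept. This one addition improves the proper rate from $1/n$ to $e^{-o(n)}$.

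**Example 2 (Randomization is necessary in case 2).** Let $\mathcal X$ consist of the finite tuples from $[0,1]$. For $\theta\in[0,1]$, let $h_\theta(x)=1$ exactly when $\theta$ occurs in $x$. A label 1 leaves only finitely many concepts, so there is no infinite Littlestone tree. Also, countably many tuples always omit some $\theta$. Hence every infinite realizable sequence is labelled by a single concept, and the rate is $e^{-o(n)}$.

A deterministic learner has finitely many possible outputs on $n$ examples from a finitely supported distribution, and one tuple lists all of them. Lemma 18 below, applied to the zero function, shows that its rate is no better than $1/n$.

Our learners work in two stages. They first learn a pointwise limit of concepts, using the data to locate a finite class or a VC class inside the closure of $\mathcal H$. They then replace that limit by an actual concept. The second stage always costs at most $O(1/n)$, and in case 2 its cost can be made arbitrarily small.

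## 3 Ranks and cores

This section builds the classes used in the first stage. Proofs are in Appendix B.

We treat two constructions together. The *size* of a set of binary functions means its cardinality in **type L** and its VC dimension in **type V**.

**Definition 5.** For $C\subseteq\Theta$ and $D\subseteq\mathcal X$, define decreasing sets of samples $\mathcal S_\alpha(C,D)$, indexed by ordinals.

- $\mathcal S_0(C,D)$ consists of the samples labelled by some $h_\theta$ with $\theta\in C$.
- At a limit ordinal, take the intersection of the earlier sets.
- A sample $S\in\mathcal S_\alpha(C,D)$ belongs to $\mathcal S_{\alpha+1}(C,D)$ if the sets
$$\{\mathbf y:\ S\cup(\mathbf x,\mathbf y)\in\mathcal S_\alpha(C,D)\}\tag{1}$$
have unbounded size as $\mathbf x$ ranges over finite tuples from $D$.

Let $K_\alpha(C,D)$ be the set of $f:\mathcal X\to\{0,1\}$ such that every sample labelled by $f$ lies in $\mathcal S_\alpha(C,D)$. We omit $(C,D)$ when it equals $(\Theta,\mathcal X)$.

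**Lemma 6.**

(a) *$\mathcal S_\alpha(C,D)$ increases with $C$ and $D$. If it contains $S$, it contains every sample made of examples from $S$.*

(b) *Every $S\in\mathcal S_\alpha(C,D)$ is labelled by a member of $K_\alpha(C,D)$.*

(c) *If $\alpha$ is countable and $S\in\mathcal S_\alpha(C,\mathcal X)$, then $S\in\mathcal S_\alpha(C',D')$ for some countable $C'\subseteq C$ and $D'\subseteq\mathcal X$.*

(d) *For countable $\alpha$, the relation $S\in\mathcal S_\alpha(C,D)$ is Borel in $S$ and in sequences enumerating $C$ and $D$. In particular, $\mathcal S_\alpha$ is analytic.*

For the rest of this section, assume that $\mathcal H$ has no infinite Littlestone tree in type L, and no infinite VCL tree in type V.

**Lemma 7.** *$\mathcal S_\alpha$ is empty for some countable $\alpha$.*

Each realizable sample $S$ therefore has a *rank* $\mathrm{rk}(S)$, the largest $\alpha$ with $S\in\mathcal S_\alpha$. Its *core* is
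$$K(S)=\{f\in K_{\mathrm{rk}(S)}:\ f\text{ labels }S\}.$$
By Lemma 6(b), the restriction of $K(S)$ to a tuple $\mathbf x$ is the set (1) with $\alpha=\mathrm{rk}(S)$. Hence **every core is nonempty and has finite size**.

The pair $v(S)=(\mathrm{rk}(S),\mathrm{size}\,K(S))$ is universally measurable and takes countably many values. It is lexicographically nonincreasing as examples are added, because the core can only shrink while the rank stays fixed.

Let $\mathcal L$ be the set of pointwise limits of sequences in $\mathcal H$. A *code* for $f\in\mathcal L$ is a sequence $\xi\in\Theta^{\mathbb N}$ with $h_{\xi_i}\to f$ pointwise. The next lemma connects cores to actual concepts.

**Lemma 8 (Lifting).** *There is a universally measurable map that assigns to each realizable $S$ a code for some function $f_S\in K(S)$.*

Fix $P$ and let $\rho(f,g)=P_{\mathcal X}(f\ne g)$. By dominated convergence, $\mathcal H$ is $\rho$-dense in $\mathcal L$, so $\Delta\ge0$ on $\mathcal L$. By Lemma 22, every sequence in $\mathcal H$ has a pointwise convergent subsequence. Thus $(\mathcal L,\rho)$ is compact, and **some $f^*\in\mathcal L$ has $\Delta(f^*)=0$**.

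**Lemma 9 (Stabilization).** *Let $f\in\mathcal L$, and let $S_k$ consist of $k$ independent points from $P_{\mathcal X}$ labelled by $f$. There are a value $v_f$ and constants $C,c>0$ with*
$$\mathbb P(v(S_k)\ne v_f)\le Ce^{-ck}.$$
*For almost every $S=S_k$ with $v(S)=v_f$:*

(a) *a further independent sample of any length, labelled by $f$, is almost surely labelled by a member of $K(S)$;*

(b) *in type L, $\rho(f_S,f)=0$.*

## 4 Super-root and arbitrarily slow rates

We now prove cases 4 and 5. Missing proofs are in Appendix C. From here on, $m=\lfloor n/4\rfloor$, and $Z^1,\ldots,Z^4$ are disjoint parts of the data, each of size $m$.

**Theorem 10.** *If $\mathcal H$ has an infinite Littlestone tree but no infinite VCL tree, it has exact rate $o(n^{-1/2})$. If it has an infinite VCL tree, it requires at least arbitrarily slow rates.*

**Proof.** The upper bound combines two lemmas.

**Lemma 11.** *If $\mathcal H$ has no infinite VCL tree, a deterministic learner using $Z^1,Z^2,Z^3$ outputs a code for some $\hat f\in\mathcal L$ with $\mathbb E\Delta(\hat f)=o(n^{-1/2})$ for every $P$.*

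This learner runs ERM on cores obtained from short blocks of data. The difficulty is to select among the resulting candidates without losing the little-$o$. We take a typical candidate from the best fixed fraction, which reduces the analysis to a comparison between two candidates.

**Lemma 12 (Rounding).** *Given a code for $f$ and the points of $Z^4$, one can deterministically select $h\in\mathcal H$ with $\mathbb E\rho(h,f)\le1/(m+1)$.*

Since $\Delta(h)\le\Delta(\hat f)+\rho(h,\hat f)$, the upper bound follows. The next lemma gives both lower bounds.

**Lemma 13.** *Suppose that $\mathcal H$ has an infinite Littlestone tree and $R(n)=o(n^{-1/2})$, or that it has an infinite VCL tree and $R(n)\to0$. Then every proper learner has $\mathcal E(n,P)\ge R(n)$ infinitely often, for some $P$.* ∎

## 5 Exponential, near-exponential and linear rates

It remains to prove cases 1–3. Missing proofs are in Appendix D.

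**Theorem 14.** *Suppose that $|\mathcal H|\ge2$ and $\mathcal H$ has no infinite Littlestone tree. Its exact rate is $e^{-n}$ if it is finite, $1/n$ if it has a hollow sequence, and $e^{-o(n)}$ otherwise.*

**Proof.** For finite classes, ERM attains $e^{-n}$ (Hanneke and Xu, 2025). In general, we can identify an optimal limit function with high probability.

**Lemma 15.** *Suppose that $\mathcal H$ has no infinite Littlestone tree, and let $\psi(n)=o(n)$. A deterministic learner using $Z^1,Z^2$ outputs a code for some $\hat f\in\mathcal L$ with $\mathbb P(\Delta(\hat f)>0)=O(e^{-\psi(n)})$ for every $P$.*

Taking $\psi(n)=\sqrt n$ and applying Lemma 12 gives the rate $1/n$.

When there is no hollow sequence, randomization gives better rounding. A minimax argument shows this on any countable part of the domain. To handle the whole domain at once we prove the following dichotomy, which is analogous to the theorem of Silver (1980) on equivalence relations.

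**Lemma 16.** *Suppose that $\mathcal H$ has no infinite Littlestone tree, and that on every countable subset of $\mathcal X$ some concept vanishes. Then there is a probability measure $\pi$ on $\Theta$ with $\pi\{\theta:h_\theta(x)=1\}=0$ for every $x$.*

**Lemma 17 (Randomized rounding).** *Suppose that $\mathcal H$ has neither an infinite Littlestone tree nor a hollow sequence, and let $\epsilon>0$. From a code for $f\in\mathcal L$ one can select, universally measurably, a probability measure $\pi$ on $\Theta$ with*
$$\sup_x\ \pi\{\theta:h_\theta(x)\ne f(x)\}\le\epsilon .$$

Apply Lemma 17 to $\hat f$ with $\epsilon=e^{-n}$, and use the seed to draw $\theta$ from $\pi$. The excess risk is $O(e^{-\psi(n)})+e^{-n}$. The last two lemmas give the matching lower bounds.

**Lemma 18.** *Fix a proper learner and $c>0$. Let $D\subseteq\mathcal X$ be nonempty, and let $f:D\to\{0,1\}$ label only realizable samples. Suppose that for every $n$ and every finitely supported distribution $Q$ labelled by $f$, some $x\in D$ satisfies $\mathbb P_{Q^n}(\hat h_n(x)\ne f(x))\ge c$. Then some $P$ gives $\mathcal E(n,P)\ge c/(8n)$ infinitely often.*

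*If $\mathcal H$ has a hollow sequence, then one choice of $D,f,c$ satisfies this hypothesis for all proper learners.*

**Lemma 19.** *If $|\mathcal H|\ge2$, every proper learner has $\mathcal E(n,P)\ge3^{-n}/6$ infinitely often, for some $P$. If $\mathcal H$ is infinite, it is not learnable at rate $e^{-n}$.* ∎

## 6 Conclusion and Future Work

Agnostic proper learning has five universal rates. They differ from the unrestricted rates only when a class without an infinite Littlestone tree has a hollow sequence. In particular, whenever ERM is arbitrarily slow on a class that has a universal rate, a proper learner removes the slowdown.

Two questions remain. The first is to classify the deterministic proper rates within case 2, which can be as slow as $1/n$ by Example 2. The second is to decide which classes in case 5 have a universally consistent proper learner.

## Appendix A. Extra definitions

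**Definition 20 (Bousquet et al., 2021).** In a *Littlestone tree*, each node holds one point and has one outgoing edge for each of its two labels. In a *VCL tree*, each node at depth $k\ge0$ holds $k+1$ points and has one outgoing edge for each of their $2^{k+1}$ labelings. In both, the sample along every finite path from the root must be realizable. The tree is *infinite* if every path continues forever.

Reading the points of each node one at a time turns an infinite VCL tree into an infinite Littlestone tree.

## Appendix B. Missing proofs from Section 3

**Proof of Lemma 6.** Part (a) follows directly by induction on $\alpha$.

For (b), we first show by induction that if $S\in\mathcal S_\alpha(C,D)$ and $x\in\mathcal X$, then $S\cup(x,y)\in\mathcal S_\alpha(C,D)$ for some $y$. This is clear for $\alpha=0$. At a limit ordinal, one label works for cofinally many smaller ordinals, and hence for all of them.

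At a successor, the induction hypothesis writes each set (1) for $S$ as the union of the corresponding sets for $S\cup(x,0)$ and $S\cup(x,1)$. In both types, a union of two sets of bounded size has bounded size. So one label gives unbounded sizes.

It follows that for each finite $F\subseteq\mathcal X$, some function $f$ labels $S$ and satisfies $S\cup f|_F\in\mathcal S_\alpha(C,D)$. These functions form a closed subset of the compact space $\{0,1\}^{\mathcal X}$, and the subsets decrease as $F$ grows. Any $f$ in their intersection proves (b).

For (c), use induction again. One parameter suffices at stage 0. Membership at a later countable stage is witnessed by countably many points and countably many memberships at earlier stages. Take the union of all their witnesses.

For (d), all quantifiers in Definition 5 range over countable sets when $\alpha$, $C$ and $D$ are countable. By (c), $\mathcal S_\alpha$ is a projection of the resulting Borel set. ∎

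**Proof of Lemma 7.** Consider the complete finite-depth trees of the relevant type, ordered by proper extension. This relation is analytic. It is well founded because there is no infinite tree. By the Kunen–Martin theorem (Kechris, 1995, Theorem 31.1), its ordinal rank is countable.

We claim that if all root-to-leaf samples of a tree lie in $\mathcal S_\alpha$, then the tree has rank at least $\alpha$ in this relation. Only the successor step needs proof. Let $S\in\mathcal S_{\beta+1}$.

- In type L, some set (1) for $\beta$ has two elements. By Lemma 6(a), both labels of some point keep $S$ in $\mathcal S_\beta$.
- In type V, there are tuples of any length all of whose labelings keep $S$ in $\mathcal S_\beta$.

So the tree extends by one level with all its samples in $\mathcal S_\beta$, which proves the claim.

Apply the claim to the empty tree. The empty sample leaves $\mathcal S_\alpha$ at some countable stage, and then $\mathcal S_\alpha$ is empty by Lemma 6(a). ∎

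**Proof of Lemma 8.** Fix a countable $\alpha$. Relate a sample $S$ to a triple of sequences $(C,D,\xi)$ if either $S\notin\mathcal S_\alpha$, or $h_{\xi_i}$ converges pointwise to a member of $K_\alpha(C,D)$ that labels $S$. This relation is coanalytic. Indeed, by Lemma 6(d), the second alternative is a Borel condition quantified universally over points and tuples.

Every $S$ is related to some triple. For $S\in\mathcal S_\alpha$, Lemma 6(c) supplies countable $C,D$, and Lemma 6(b) supplies $f\in K_\alpha(C,D)$ labelling $S$. This $f$ lies in the pointwise closure of $\{h_\theta:\theta\in C\}$, so it has a code by Lemma 22.

This existence proof uses only the absence of an infinite VCL tree. That is a $\boldsymbol\Pi^1_1$ statement, so it remains true in every forcing extension. We define the relation from a Borel code for $\mathcal H$ and a real coding $\alpha$. The same proof then shows that its sections are nonempty in every extension, and Lemma 24 gives a universally measurable selector.

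Use this selector on the samples of rank $\alpha$, noting that $K_\alpha(C,D)\subseteq K_\alpha$. There are countably many ranks, so the selectors combine into one universally measurable map. ∎

**Proof of Lemma 9.** Let $v_f$ be the least value that $v(S_k)$ takes with positive probability for some $k$. Say this happens at $k=k_0\ge1$, with probability $p$. Since $v$ takes countably many values, $v(S_k)\ge v_f$ almost surely for every $k$.

If one block of length $k_0$ in $S_k$ has value $v_f$, monotonicity gives $v(S_k)\le v_f$. Hence
$$\mathbb P(v(S_k)\ne v_f)\le(1-p)^{\lfloor k/k_0\rfloor}.$$

By Fubini's theorem, for almost every $S$ with $v(S)=v_f$, a further sample $S'$ of any length satisfies $v(S\cup S')=v_f$ almost surely. Equality of ranks gives $\emptyset\ne K(S\cup S')\subseteq K(S)$, which proves (a).

In type L, these two cores also have the same finite cardinality, so they coincide. Therefore $f_S$ agrees almost surely with $f$ at a fresh point, which proves (b). ∎

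## Appendix C. Missing proofs from Section 4

In all algorithms, ties are broken in a fixed order, and a fixed concept $h_0$ is returned if a step cannot be carried out. The algorithms use $v$, the lifting map and finitely many comparisons, so they are universally measurable.

**Proof of Lemma 11.** We use type V.

*Step 1: the candidate of a block.* Let $B$ be a block of $t$ unlabeled points. Let $\mathcal U_B$ be the union of the cores $K(S)$ over the realizable labelings $S$ of $B$ with $\mathrm{VC}(K(S))\le t$. If there are none, put $\mathcal U_B=\{h_0\}$. The VC dimension of $\mathcal U_B$ is at most a number $d_t\ge1$ depending only on $t$.

Consider the pairs $(S,T)$ in which $S$ is as above, $T$ is a labeling of the points of $Z^2$, and $S\cup T\in\mathcal S_{\mathrm{rk}(S)}$. Choose a pair for which $T$ makes the fewest mistakes on $Z^2$, and put $g_B=f_{S\cup T}$. Then $g_B\in K(S)$, and $g_B$ minimizes $\hat{\mathrm{er}}_{Z^2}$ over $\mathcal U_B$.

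Fix $P$ and $B$. For each $m$, the map from $Z^2$ to the code of $g_B$ is Borel on some Borel set of full measure. Let $\mathcal G_B\subseteq\mathcal U_B$ consist of all outputs on these sets, over all $m$. This is a measurable class, and $g_B$ is almost surely an ERM for it. Put $\gamma(B)=\inf_{\mathcal G_B}\Delta\ge0$. Lemma 21 gives
$$\sqrt m\,\mathbb E[\Delta(g_B)-\gamma(B)]\to0,\qquad \sqrt m\,\mathbb E[\Delta(g_B)-\gamma(B)]\le C\sqrt{d_t}.\tag{2}$$
In particular, $\gamma(B)=\lim_m\mathbb E\Delta(g_B)$ is measurable in $B$.

Call $B$ *good* if $\gamma(B)=0$, and let $q_t$ be the probability that a random block of length $t$ is good. We claim that $q_t\to1$.

Take $t$ larger than the size coordinate of $v_{f^*}$. With probability tending to one, the labeling of $B$ by $f^*$ has value $v_{f^*}$. For almost every such $B$, Lemma 9(a) gives $\hat{\mathrm{er}}_{Z^2}(g_B)\le\hat{\mathrm{er}}_{Z^2}(f^*)$ almost surely, for every $m$. Uniform convergence on $\mathcal G_B$ then gives $\gamma(B)=0$.

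*Step 2: the algorithm.* Let $N=\lfloor\sqrt m\rfloor$. For each level $t\le N$, take $N$ disjoint blocks $B_{t,1},\ldots,B_{t,N}$ of length $t$ from the points of $Z^1$. Let $g_{t,i}$ be their candidates. Put $e_{t,i}=\hat{\mathrm{er}}_{Z^3}(g_{t,i})$, and let $e_{\min}$ be the least of all these numbers.

Let $\hat t$ be the least level at which at least half the indices satisfy $e_{t,i}\le e_{\min}+m^{-1/8}$. Let $W_t$ be the set of $i$ for which $e_{t,i}$ is at most the $\lceil N/16\rceil$-th smallest value at level $t$. Output $\hat f=g_{\hat t,\min W_{\hat t}}$.

*Step 3: the selected level.* Fix $t^*$ with $q_{t^*}\ge3/4$. Call a level $t\le t^*$ *poor* if $q_t<1/4$. Choose $\tau>0$ so that $\mathbb P(\gamma(B_{t,1})\le\tau)<1/4$ at every poor level. By Hoeffding's inequality and Lemma 21, the following hold with probability $1-o(1/n)$:

- every $e_{t,i}$ is within $m^{-1/4}$ of $\mathrm{er}_P(g_{t,i})$;
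- $0\le\Delta(g_{t,i})-\gamma(B_{t,i})\le m^{-1/4}$ for all $t\le t^*$ and all $i$;
- at least half the blocks at level $t^*$ are good;
- at each poor level, fewer than half the blocks have $\gamma\le\tau$;
- at each other level $t\le t^*$, at least $N/5$ blocks are good.

On this event $|e_{\min}-\mathrm{er}^*|\le2m^{-1/4}$. For large $m$, level $t^*$ passes the test and all poor levels fail it. Hence $\hat t\le t^*$, and $\hat t$ is not poor.

*Step 4: the selected candidate.* Fix $t\le t^*$ and drop it from the notation. Let $E$ be the event that at least $N/5$ blocks are good. By Step 3, it suffices to show that $\mathbb E[\Delta(g_{\min W})\mathbb 1_E]=o(m^{-1/2})$.

We have $|W|\ge N/16$. For $i\in W$, fewer than $N/16$ indices $j$ have $e_j<e_i$. So on $E$, for large $N$, at least $N/8$ indices $j\ne i$ have $B_j$ good and $e_i\le e_j$.

Given $Z^2$ and $Z^3$, the blocks are i.i.d. A uniformly random permutation of the blocks preserves $E$ and makes the first member of $W$ uniform in $W$. Therefore
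$$\mathbb E[\Delta(g_{\min W})\mathbb 1_E]=\mathbb E\Big[\frac{\mathbb 1_E}{|W|}\sum_{i\in W}\Delta(g_i)\Big]\le128\,\mathbb E\big[\Delta(g_1)\mathbb 1\{B_2\text{ good},\ e_1\le e_2\}\big].$$

Put $u=\sqrt m\,(\Delta(g_1)-\Delta(g_2))_+$. Given $Z^1$ and $Z^2$, Hoeffding's inequality bounds the probability of $e_1\le e_2$ by $e^{-u^2/2}$. So $\sqrt m$ times the last expectation is at most
$$\mathbb E\Big[\mathbb 1\{B_2\text{ good}\}\big(\sqrt m\,\Delta(g_2)+ue^{-u^2/2}\big)\Big].$$

The first term tends to zero by (2) and dominated convergence. For the second, fix $B_1$ and a good $B_2$. By (2), $u\to0$ in probability if $B_1$ is good, and $u\to\infty$ in probability otherwise. In both cases the bounded quantity $ue^{-u^2/2}$ tends to zero in probability. The law of $(B_1,B_2)$ does not depend on $m$, so dominated convergence completes the proof. ∎

**Proof of Lemma 12.** We use the familiar compression argument for the maximum of a sample (see Ben-David et al., 2019). Let $\xi$ be the code. Let $\iota(x)$ be the least $i$ such that $h_{\xi_j}(x)=f(x)$ for all $j\ge i$. Output $h_{\xi_I}$, where $I$ is the largest value of $\iota$ on $Z^4$.

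This concept can differ from $f$ at a fresh point $X$ only if $\iota(X)>I$. By exchangeability, that has probability at most $1/(m+1)$. ∎

**Proof of Lemma 13.** Start with $p_1=1/4$. Given $p_k$, choose an integer $n_k$, larger than the preceding ones, with $R(n_k)\le p_k\beta_k/4$. Here $\beta_k=1/(8\sqrt{n_k})$ in the Littlestone case and $\beta_k=1/2$ in the VCL case. Set $p_{k+1}=p_k/(16n_k)$.

Choose increasing positive depths in the tree. In the VCL case, make the nodes at the $k$-th chosen depth hold at least $4n_k$ points.

Each branch $b$ defines a distribution $P_b$. Spread mass $p_k$ uniformly over the node of $b$ at the $k$-th chosen depth, and give each of its points the branch label with probability $1/2+\beta_k$. Put the remaining mass on the root, with its branch label.

The points along a branch are distinct and all its prefixes are realizable, so $\mathrm{er}^*$ equals the Bayes risk. Let $a_k(b)$ be the probability that $\hat h_{n_k}$ disagrees with $b$ at a uniform point of the $k$-th chosen node. Then
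$$\mathcal E(n_k,P_b)\ge2p_k\beta_k\,a_k(b).$$

Draw $b$ uniformly. Condition on the path to that node, on a test point in it, and on the branch labels of its other points. Compare the laws of the $n_k$ examples under the two values of the remaining label.

Replacing all deeper examples by a dummy symbol changes each law by at most $n_k\sum_{j>k}p_j\le1/8$ in total variation. The modified laws are within $1/4$ of each other. In the VCL case this holds because the test point is sampled with probability at most $1/4$. In the Littlestone case it follows from Pinsker's inequality, since the divergence is at most $3n_k\beta_k^2$.

The original laws are thus within $1/2$, so $\mathbb E a_k(b)\ge1/4$. By the reverse Fatou lemma, some branch has $a_k(b)\ge1/8$ infinitely often. For those $k$, $\mathcal E(n_k,P_b)\ge R(n_k)$. ∎

## Appendix D. Missing proofs from Section 5

**Proof of Lemma 15.** We use type L. We may assume $\psi(n)\ge\sqrt n$. Put $\epsilon_n=(\psi(n)/n)^{1/3}$, so that $\epsilon_n\to0$ and $m\epsilon_n^2/\psi(n)\to\infty$.

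*The algorithm.* For each level $t\le\log_2m$, cut the points of $Z^1$ into $\lfloor m/t\rfloor$ blocks of length $t$. The *list* of a block consists of the functions $f_S$, over its realizable labelings $S$. Members of lists are *candidates*, and there are at most $2m^2$ of them. Let $e_{\min}$ be their least empirical error on $Z^2$.

A labeling $T$ of the points of $Z^2$ is *$t$-popular* if at least half the lists at level $t$ contain a function that labels $T$. Find the least $t$ with a $t$-popular labeling $T$ whose error on $Z^2$ is at most $e_{\min}+2\epsilon_n$. Output $f_T$.

*A finite set of targets.* Fix $P$ and identify functions at $\rho$-distance zero. By Lemma 9, there is a level $t^*$ at which a list contains $f^*$ with probability at least $3/4$.

For $t\le t^*$, let $A_t$ be the set of points of $\mathcal L$ that belong to a level-$t$ list with probability at least $1/8$. It has at most $8\cdot2^t$ elements. Fix representatives for the finite set $A=\bigcup_{t\le t^*}A_t$, which contains $f^*$.

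For $g\in\mathcal L$, consider the probability that a level-$t$ list meets a ball around $g$ outside $A_t$. Lists are finite, so as the radius tends to zero this probability decreases to a value below $1/8$.

By compactness, for each $t\le t^*$ we can cover $\mathcal L$ by finitely many open balls, each met outside $A_t$ with probability less than $1/4$. Choose $\delta>0$ so that, in each cover, every set of diameter less than $\delta$ lies in one ball.

*The favorable event.* Write $T^f$ for the points of $Z^2$ labelled by $f$. With probability $1-O(e^{-\psi(n)})$, the following hold.

1. Every candidate has empirical error on $Z^2$ within $\epsilon_n$ of its true error.
2. Any two candidates that agree on $Z^2$ are at distance less than $\delta$.
3. At least half the lists at level $t^*$ contain $f^*$.
4. For $t\le t^*$, each ball of the $t$-th cover is met outside $A_t$ by fewer than half the level-$t$ lists.
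5. For each $f\in A$, we have $\rho(f_{T^f},f)=0$, and every candidate at distance zero from $f$ labels $T^f$.

Items 1, 3 and 4 follow from Hoeffding's inequality and a union bound. Item 2 fails with probability at most $4m^4e^{-\delta m}$. Item 5 follows from Lemma 9 and the independence of $Z^1$ and $Z^2$.

On this event, $|e_{\min}-\mathrm{er}^*|\le\epsilon_n$. The labeling $T^{f^*}$ is $t^*$-popular and passes the error test. So the algorithm selects some $T$ at a level $t\le t^*$.

By item 2, the candidates that label $T$ lie in one ball of the $t$-th cover. By item 4, one of them belongs to $A_t$. Hence $T=T^f$ for some $f\in A$, and item 1 gives $\Delta(f)\le4\epsilon_n$. Since $A$ is a fixed finite set, $\Delta(f)=0$ for large $n$. By item 5, $\Delta(f_T)=0$. ∎

**Proof of Lemma 16.** Put $U_x=\{\theta:h_\theta(x)=1\}$. Call a set *small* if countably many sets $U_x$ cover it. By hypothesis, $\Theta$ is not small.

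*Step 1: making every $U_x$ meager.* For nonempty $B\subseteq\Theta$, let $\mathrm{rk}(B)$ be the largest $\alpha$ such that $\mathcal S_\alpha(B,\mathcal X)$, in type L, contains the empty sample. It is countable by Lemma 7. Put $\mathrm{rk}(\emptyset)=-1$.

Among Borel sets that are not small, choose $B$ of least rank $\alpha$. The set $K_\alpha(B,\mathcal X)$ is finite, as for any core. For each of its nonzero members, choose $x$ where it equals 1 and remove $U_x$ from $B$.

The remaining set, again called $B$, is not small. It therefore still has rank $\alpha$, and now $K_\alpha(B,\mathcal X)=\{0\}$. By Lemma 6(a,b),
$$\mathrm{rk}(B\cap U_x)<\alpha\quad\text{for every }x.$$
If $\alpha=0$, any point mass in $B$ proves the lemma. Otherwise let
$$G=\{(\theta_i)\in B^{\mathbb N}:\ \mathrm{rk}(\{\theta_i:i\in\mathbb N\})\ge\alpha\}.$$
This set is analytic by Lemma 6(c,d), and it contains no constant sequence.

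Call $E\subseteq\Theta$ *$G$-free* if $E^{\mathbb N}\cap G=\emptyset$. By Lemma 6(c), this means $\mathrm{rk}(E\cap B)<\alpha$. So every $U_x$ is $G$-free. By minimality of $\alpha$, every $G$-free Borel set has small intersection with $B$. Countably many such sets therefore cannot cover $\Theta$.

Lemma 23 now gives a nonempty Polish space $Y$ and a continuous map $\varphi:Y\to\Theta$ such that every $M_x=\varphi^{-1}(U_x)$ is meager.

*Step 2: from category to measure.* Suppose the conclusion fails. Then every probability measure on $\Theta$ is carried by a countable union of sets $U_x$. Otherwise, take such a union of maximal measure and condition on its complement, which makes every $U_x$ null.

Let $\lambda$ be the fair-coin measure on $\{0,1\}^{\mathbb N}$. Let $\mathcal W$ be the Polish space of continuous maps $\{0,1\}^{\mathbb N}\to Y$. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), we can choose points $x_k(w)$, Baire measurably in $w\in\mathcal W$, such that
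$$M(w)=\bigcup_kM_{x_k(w)}\quad\text{satisfies}\quad\lambda\big(w^{-1}(M(w))\big)=1 .$$

The set
$$\Gamma=\{(w,w'):\ \lambda\big((w')^{-1}(M(w))\big)=0\}$$
has the Baire property. For a closed nowhere dense subset of $Y$, the maps whose image avoids it form an open subset of $\mathcal W$. This subset is dense, as one sees by perturbing locally constant maps. Since each $M(w)$ is meager, each section $\Gamma_w$ is comeager. By the Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41), $\Gamma$ is comeager.

For a finite binary string $s$, put $w_s(z)=w(sz)$. If the cylinders $[s]$ and $[s']$ are disjoint, the map $w\mapsto(w_s,w_{s'})$ is continuous and open. Hence some $w$ satisfies $(w_s,w_{s'})\in\Gamma$ for all such pairs. Fix this $w$ and write $g_z=h_{\varphi(w(z))}$.

Let $V\subseteq\{0,1\}^{\mathbb N}$ be any Borel set of positive measure. It meets two disjoint cylinders $[s]$ and $[s']$ in positive measure. For some $k$, the point $x=x_k(w_s)$ has $g_z(x)=1$ on a part of $V\cap[s]$ of positive measure. It also has $g_z(x)=0$ for almost every $z\in[s']$.

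Thus $x$ splits $V$ into two Borel sets of positive measure. Repeating this in both parts builds an infinite Littlestone tree, a contradiction. ∎

**Proof of Lemma 17.** We use the following fact. A class has no infinite Littlestone tree if and only if its restriction to every countable $D$ has countable closure in $\{0,1\}^D$. Indeed, an uncountable closed set contains a nonempty perfect set, which can be split by coordinates forever. Conversely, the branches of an infinite tree give uncountably many elements of the closure on the tree's points.

*Countable sets.* Fix $f\in\mathcal L$ and a nonempty countable $D$. Let $g_1,g_2,\ldots\in\mathcal H$ represent all restrictions of $\mathcal H$ to $D$. Consider the zero-sum game in which one player picks $g\in\{g_1,\ldots,g_j\}$, the other picks $x\in D$, and the first pays $\mathbb 1\{g(x)\ne f(x)\}$. Its matrix has finitely many distinct columns, so both players have rational optimal strategies.

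Suppose the value exceeds $\epsilon$ for every $j$. Then there are samples $B_j$, with points in $D$ and labelled by $f$, on which each of $g_1,\ldots,g_j$ has error above $\epsilon$. Concatenate $r_1$ copies of $B_1$, then $r_2$ copies of $B_2$, and so on, where $r_j|B_j|\ge j|B_{j+1}|$.

This sequence is realizable. In a long prefix, the final incomplete block has negligible relative length. Every concept therefore has limiting error at least $\epsilon$, and the sequence is hollow. This is a contradiction.

So for some $r$ there are $r$ concepts, with repetitions allowed, of which at most $\epsilon r$ disagree with $f$ at each point of $D$. A single $r$ works for every countable $D$. Otherwise we could choose a counterexample for each $r$ and take their union.

*The whole domain.* For $\boldsymbol\theta\in\Theta^r$, define
$$h'_{\boldsymbol\theta}(x)=\mathbb 1\big\{\#\{l:h_{\theta_l}(x)\ne f(x)\}>\epsilon r\big\}.$$
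This is a measurable class, and on every countable set one of its members vanishes. Its closure on a countable $D$ is a continuous image of the $r$-th power of the closure of $\mathcal H|_D$, so it is countable. Thus the class has no infinite Littlestone tree.

Lemma 16 gives a random $\boldsymbol\theta$ with $h'_{\boldsymbol\theta}(x)=0$ almost surely, for each $x$. The law $\pi$ of a uniformly chosen coordinate of $\boldsymbol\theta$ has the required property.

*Measurability.* Relate $\xi\in\Theta^{\mathbb N}$ to a pair $(\pi,x_0)$ if either $h_{\xi_i}(x_0)$ diverges, or
$$\pi\{\theta:h_\theta(x)\ne\limsup_ih_{\xi_i}(x)\}\le\epsilon\quad\text{for all }x.$$
This relation is coanalytic, and we have shown that all its sections are nonempty. The absence of an infinite Littlestone tree is a $\boldsymbol\Pi^1_1$ statement, and the absence of a hollow sequence is a $\boldsymbol\Pi^1_2$ statement. By Shoenfield's absoluteness theorem (Jech, 2003, Chapter 25), both persist in every forcing extension. So Lemma 24 applies. ∎

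**Proof of Lemma 18.** We construct $P=\sum_{k\ge0}2^{-k-1}\delta_{(x_k,f(x_k))}$, allowing repeated points. Choose $x_0\in D$ arbitrarily.

For $k\ge1$, let $Q_k$ be the normalized sum of the terms with index below $k$, and put $n_k=2^{k-1}$. Choose $x_k$ by applying the hypothesis to $Q_k$ and $n_k$.

With probability at least $1/2$, all $n_k$ examples come from those earlier terms. Their conditional law is then $Q_k^{n_k}$. Every finite part of the support is realizable, so $\mathrm{er}^*=0$. Hence
$$\mathcal E(n_k,P)\ge\tfrac12\cdot c\cdot2^{-k-1}=\frac{c}{8n_k}.$$

Now take a hollow sequence, let $D$ and $f$ be its points and labels, and let $2c$ be the infimum in Definition 3. For any random $h\in\mathcal H$, Fatou's lemma gives $\liminf_j\mathbb E\,\hat{\mathrm{er}}_{S_j}(h)\ge2c$. So some point of the sequence is misclassified with probability at least $c$. ∎

**Proof of Lemma 19.** Take a point $x$ where two concepts differ. Consider the two distributions on $x$ that give label 1 probability $1/3$ or $2/3$. Under both, the all-zero sample has probability at least $3^{-n}$. On that sample, the learner predicts some label at $x$ with probability at least $1/2$. This label has excess risk $1/3$ under one of the two distributions. One distribution occurs in this way for infinitely many $n$, which proves the first claim.

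An infinite class has an infinite eluder sequence (Hanneke and Xu, 2024, Lemma 8). This is a realizable sequence $(x_j,y_j)_{j\ge1}$ with concepts $h_k$ that are correct for $j<k$ and wrong at $j=k$.

Give $x_j$ mass $2^{-j}$. Under $P$, its label is $y_j$ with probability $2/3$. Under $P_k$, its label is $h_k(x_j)$ with probability $2/3$. In both cases $\mathrm{er}^*$ equals the Bayes risk $1/3$. Moreover, $\mathrm{KL}(P_k\|P)\le2^{-k-1}$.

Suppose a learner has rate $e^{-n}$, and let $E_n=\{\hat h_n(x_k)\ne y_k\}$. Under $P_k$, this event has probability at least $1/2$ for large $n$. Data processing gives
$$n2^{-k-1}\ge\tfrac12\ln\frac1{\mathbb P_{P^n}(E_n)}-\ln2 .$$
Thus $\mathcal E(n,P)\ge\frac{2^{-k}}{12}\exp(-2^{-k}n)$ for all large $n$. Since $k$ is arbitrary, the rate under $P$ is not exponential. ∎

## Appendix E. Technical Lemmas

**Lemma 21 (Talagrand, 1994; Hanneke and Xu, 2025).** *Let $\mathcal G$ be a measurable class of VC dimension at most $d$, where $d\ge1$, and let $Z\sim P^m$. For a universal constant $C$, with probability at least $1-\delta$,*
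$$\sup_{g\in\mathcal G}|\hat{\mathrm{er}}_Z(g)-\mathrm{er}_P(g)|\le C\sqrt{\frac{d+\ln(1/\delta)}m}.$$
*For each fixed $P$, every ERM algorithm over $\mathcal G$ has expected excess risk $o(m^{-1/2})$ relative to $\inf_{\mathcal G}\mathrm{er}_P$.*

**Lemma 22.** *Suppose that $\mathcal H$ has no infinite VCL tree, and let $\mathcal C\subseteq\mathcal H$ be countable. Every sequence in $\mathcal C$ has a pointwise convergent subsequence. Every function in the pointwise closure of $\mathcal C$ is the pointwise limit of a sequence from $\mathcal C$.*

**Proof.** Refine the Polish topology of $\mathcal X$ so that all members of $\mathcal C$ are continuous (Kechris, 1995, Section 13). By Bourgain, Fremlin and Talagrand (1978, Theorem 3F and Corollary 4G), both conclusions hold unless some sequence $(g_k)$ in $\mathcal C$ has the following property: every subset of $\mathbb N$ equals $\{k:g_k(x)=1\}$ for some $x$.

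In that case, choose $x_j$ so that $g_k(x_j)$ is the $j$-th binary digit of $k$. Every finite subset of $\{x_j\}$ is then shattered, which gives an infinite VCL tree. ∎

**Lemma 23 (Lecomte, 2009).** *Let $G\subseteq\Theta^{\mathbb N}$ be analytic and contain no constant sequence. Suppose that $\Theta$ is not a countable union of $G$-free Borel sets. Then there are a nonempty Polish space $Y$ and a continuous map $\varphi:Y\to\Theta$ under which every $G$-free Borel set has meager preimage.*

**Proof.** Lecomte's dichotomy uses strings $s_j\in\mathbb N^j$ such that every finite string is a prefix of some $s_j$. Under our hypothesis, it gives a dense $G_\delta$ set $Y\subseteq\mathbb N^{\mathbb N}$ and a continuous $\varphi:Y\to\Theta$ that maps into $G$ every sequence $(s_j\,i\,z)_{i\in\mathbb N}$ whose terms lie in $Y$.

A nonmeager Borel subset of $Y$ is comeager in some cylinder $[s_j]$. For comeager many $z$, it then contains all terms of this sequence. So it is not the preimage of a $G$-free set. ∎

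The final lemma is a standard consequence of the measurability of absolutely $\boldsymbol\Delta^1_2$ sets (Fenstad and Normann, 1974). It needs no axioms beyond ZFC. The forcing facts used can be found in Jech (2003, Chapters 25–26).

**Lemma 24 (Measurable selection).** *Let $A\subseteq U\times W$ be coanalytic, with $U$ and $W$ Polish. Suppose that in every forcing extension, including the trivial one, the set with the same definition has all sections $A_u$ nonempty. Then there is a universally measurable $s:U\to W$ with $(u,s(u))\in A$ for all $u$.*

**Proof.** Kondô's uniformization theorem gives a coanalytic $A^*\subseteq A$ with exactly one point in each nonempty section. Its definition is obtained uniformly from that of $A$. So $A^*$ is the graph of a total function $s$, and it remains the graph of a total function in every forcing extension.

Fix a Borel probability measure $\mu$ on $U$. Let $M$ be the transitive collapse of a countable elementary submodel of a sufficiently large $H_\kappa$ that contains codes for $A^*$ and $\mu$. Then $\mu$-almost every $u$ is generic over $M$ for the measure algebra of $\mu$.

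For such $u$, the model $M[u]$ contains some $w$ for which it satisfies $(u,w)\in A^*$. Coanalytic statements are absolute for these transitive models, so $w=s(u)$. Every point of $W$ in $M[u]$ has the form $g(u)$ for a Borel map $g$ coded in $M$.

There are countably many such maps $g$. The coanalytic sets $\{u:(u,g(u))\in A^*\}$ therefore cover $U$ up to a null set, and $s=g$ on each of them. Hence $s$ is $\mu$-measurable. ∎
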